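\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\def\prob{\mathbb P}
\def\cP{\mathcal P}
\def\1{\mathbf 1}
\def\eps{\varepsilon}
\def\diag{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Converse to the Nonbacktracking Bound on the Influence\\ in Independent Cascade Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sums over nonbacktracking walks bound the influence in a network from above. We show that in undirected networks they also bound it from below, after an increase of the transmission probabilities that is controlled by the weight of closed walks. This follows from a correlation inequality that holds on every finite weighted graph: up to a universal factor in the rates, each connection probability is at least the corresponding correlation of the spherical model. The resulting lower bound is computed by a convex program. When closed walks have small weight and the network has no large hubs, both the increase and the error tend to zero, uniformly in the size of the network. No symmetry, expansion or triangle condition is needed.
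\end{abstract}

\section{Introduction}
In the independent cascade model \cite{KKT}, an infection starts at a set of seeds and crosses each edge with a given probability. The \emph{influence} is the expected number of nodes it reaches. It can be estimated by sampling, and even very small infection probabilities now have a randomized approximation scheme \cite{FFG}. Much less is known about which computable features of a network determine these quantities. Many analytical approximations are compared empirically in \cite{PK}.

Upper bounds come from counting walks. Spectral bounds appear in \cite{DGM,LSV}, and nonbacktracking bounds in \cite{KNZ,HP}. Abbe, Kulkarni and Lee \cite{AKL} gave a nonbacktracking upper bound $\sigma^+$ on the influence $\sigma$, and pointed out the shortage of tight lower bounds. Their own lower bound keeps an acyclic subnetwork. This can lose almost everything: on the complete graph with probabilities $c/n$, $c>1$, every acyclic subnetwork has influence at most $e^c$, while $\sigma$ is of order $n$.

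The upper bound can also be far off. Attach a seed by one edge of probability $1/n$ to a clique with probabilities $1/2$. Then $\sigma=O(1)$, even after the probabilities are multiplied by a constant, while $\sigma^+$ is of order $n$.

In this paper, we prove that a gap of this kind requires closed walks of large weight. Let $L$ be the largest total weight of nonbacktracking walks from a node to itself, the empty walk included. For every undirected network with probabilities $\cP$ and a single seed,
\[
\sigma_{\cP}\ \le\ \sigma^+_{\cP}\ \le\ L\,\sigma_{73L\cP}.
\]
If $L$ is close to $1$ and the network has no large hubs, then
\[
\sigma_{\cP}\ \le\ \sigma^+_{\cP}\ \le\ (1+\eps)\,\sigma_{(1+\eps)\cP}.
\]
Both statements hold node by node, however small the infection probability is. The first is a consequence of Theorem~\ref{thm:univ}, a lower bound that applies to all undirected networks and all seed sets, including those with $L=\infty$. The second is Theorem~\ref{thm:sharp}.

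The closest earlier results are in percolation theory. Lyons \cite{Lyons} compared connection probabilities with conductances on trees. Lupu \cite{Lupu} expressed connection probabilities through a Green's function on any graph, but for a dependent model whose rates are random and unbounded. Duminil-Copin et al.\ \cite{DGRSY} removed this randomness under a heat kernel condition to obtain $p_c<1$. Uniform transience \cite{EST} and weighted isoperimetry \cite{HST} are now also known to imply percolation. For finite graphs with spectral radius $\lambda$, a component of order $\lambda$ appears above $p=1/\lambda$ \cite{CMW}. These last four results concern the existence of a large cluster. Sharp comparisons with walks have used a triangle or similar condition on transitive graphs \cite{HS,Nachmias}, or nonamenability \cite{BNP}. The triangle condition counts a closed walk of length $j$ about $j^2$ times, whereas $L$ counts it once. To our knowledge, a pointwise Green's function lower bound for independent percolation on arbitrary graphs has not appeared before.

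\section{Background}
Products, quotients and inequalities of vectors are entrywise, as are inequalities of matrices. We write $\circ$ for the entrywise product of matrices, and $\1_x$, $\1_K$ for indicator vectors.

\begin{definition}[Undirected independent cascade model]
A network is a finite set $V$ with a symmetric matrix $\cP\in[0,1]^{V\times V}$ that has zero diagonal. Each edge $xy$ is open with probability $\cP_{xy}$, independently. A node is infected if an open path joins it to the seed set $S_0$. We write $\sigma_\cP(S_0)$ for the expected number of infected nodes, and $\tau_\cP(u,v)$ for the probability that an open path joins $u$ and $v$. The network $c\cP$ has probabilities $\min(1,c\cP_{xy})$.
\end{definition}

The sequential cascade tests each edge at most once, so it gives the same law for the infected set.

\begin{definition}[Nonbacktracking sums]
A walk $\gamma=(x_0,\dots,x_j)$ is nonbacktracking if $x_{i-1}\ne x_{i+1}$ for all $i$. Its weight is $\cP(\gamma)=\prod_i\cP_{x_{i-1}x_i}$. Let $W_{uv}$ be the total weight of the nonbacktracking walks from $u$ to $v$, of any length $j\ge0$, and let $L=\max_xW_{xx}$.
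\end{definition}

For symmetric weights $t_{xy}\in[0,1)$, define the matrix $B(t)$ by
\[
B(t)_{xx}=1+\sum_y\frac{t_{xy}^2}{1-t_{xy}^2},\qquad B(t)_{xy}=-\frac{t_{xy}}{1-t_{xy}^2}\quad(x\ne y).
\]
The identity in the next lemma is a known form of the weighted Ihara formula; see \cite{WF}.

\begin{lemma}\label{lem:ihara}
If all $\cP_{xy}<1$ and $L<\infty$, then $W=B(\cP)^{-1}$. Moreover $\tau_\cP\le W$ and $\sigma_\cP(\{s\})\le\sigma^+_\cP(\{s\})\le\sum_vW_{sv}$.
\end{lemma}
\begin{proof}
A nonbacktracking walk is a simple path with closed nonbacktracking walks inserted at its nodes, so $W$ is finite. Fix $u$, and let $a_{xy}$ be the weight of the nonbacktracking walks from $u$ whose last step is $x\to y$. With $t=\cP_{xy}$ we have $a_{xy}=t(W_{ux}-a_{yx})$ and $a_{yx}=t(W_{uy}-a_{xy})$. Hence $a_{xy}=(tW_{ux}-t^2W_{uy})/(1-t^2)$. Substituting in $W_{uy}=\1_u(y)+\sum_xa_{xy}$ gives the identity.

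The bound $\tau\le W$ is a union bound, and $\sigma\le\sigma^+$ is proved in \cite{AKL}. Replacing each $1-\prod(1-x_i)$ by $\sum x_i$ in the recursion that defines $\sigma^+$ gives the last inequality.
\end{proof}

A \emph{Z-matrix} has nonpositive off-diagonal entries. A symmetric Z-matrix is positive definite if and only if it has a nonnegative inverse \cite{BP}. It is then called a \emph{Stieltjes matrix}.

\begin{lemma}\label{lem:max}
(a) If $Z$ is a Z-matrix, $f\le g$ and $f_x=g_x$, then $(Zf)_x\ge(Zg)_x$.

(b) If $Z$ is Stieltjes, $Zg\ge0$, $Zf$ vanishes outside $X$, and $f\le g$ on $X$, then $f\le g$ everywhere.
\end{lemma}
\begin{proof}
Part (a) is immediate. In (b), part (a) gives $Z(f-g)_+\le0$ at every node, so $(f-g)_+\le0$.
\end{proof}

Our main external tool is the following theorem of Chen \cite{Chen}; see also \cite{DMS}. It is proved there for all inverse M-matrices, and we need only the symmetric case.

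\begin{thm}[Hadamard squares]\label{thm:chen}
If $G$ is the inverse of a Stieltjes matrix, then so is $G\circ G$.
\end{thm}

\section{Lower bounds on the influence}
We reveal the cascade gradually and track a score computed from the part not yet revealed. A failed transmission lowers the score, and a successful one raises it. The main step, Lemma~\ref{lem:key}, shows that the score cannot saturate quickly, so that the successes pay for the failures.

\subsection{The spherical correlation}
\begin{definition}
For a symmetric matrix $J$ with zero diagonal, let $Q(J)$ maximize $\log\det Q+\operatorname{tr}(JQ)$ over the positive definite matrices with unit diagonal.
\end{definition}

This is the correlation matrix of the spherical model with one constraint per site \cite{BK,Knops}. Similar programs are used for approximate inference in \cite{WJ}. By strict concavity, $Q(J)$ is the unique positive definite matrix with unit diagonal and $(Q^{-1})_{xy}=-J_{xy}$ for $x\ne y$. The Jacobian of the diagonal of $Q$ with respect to the diagonal of $Q^{-1}$ is $-Q\circ Q$, which is invertible. Hence $Q(J)$ is smooth in $J$.

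From now on $J\ge0$. Given $J$ on $V$ and a \emph{field} $h\ge0$ on $V$, add a root $o$ with $J_{ox}=h_x$, and let $Q$ be the resulting matrix. The \emph{score} is
\[
m_x=m_x^V(h)=Q_{xo}\in[0,1].
\]
Let $M=\diag(D)-J$ be the $V\times V$ block of $Q^{-1}$. Put $G=M^{-1}$ and $G_2=G\circ G$. Block inversion and $Q_{xx}=1$ give
\begin{equation}\label{eq:basic}
Mm=h,\qquad Q_{xy}=G_{xy}+m_xm_y,\qquad D_x=1+\sum_{y\in V}J_{xy}Q_{xy}+h_xm_x.
\end{equation}
Conversely, if $M'$ is positive definite and $M'f=h'$, then the matrix
\begin{equation}\label{eq:border}
[M',f]:=\begin{pmatrix}M'^{-1}+ff^\top&f\\ f^\top&1\end{pmatrix}
\quad\text{has inverse}\quad
\begin{pmatrix}M'&-h'\\ -h'^\top&1+\ip{h'}f\end{pmatrix}
\end{equation}
and is positive definite.

Fix a target $u\in V$ and a direction $k\ge0$. Let $\psi$ and $d$ be the derivatives of $m$ and $D$ as the field moves in direction $k$. Let $\chi$ and $d^*$ be their derivatives in direction $\1_u$. Differentiating $Mm=h$ and $G_{xx}+m_x^2=1$ gives
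\begin{equation}\label{eq:first}
M\psi+md=k,\quad G_2d=2m\psi,\qquad M\chi+md^*=\1_u,\quad G_2d^*=2m\chi.
\end{equation}

\begin{lemma}\label{lem:first}
We have $d,d^*,\chi\ge0$, $\ 0\le\psi\le Gk$, and $\psi_u=\ip\chi k$. Moreover,
\begin{equation}\label{eq:GdG}
(G\diag(d^*)G)_{xy}\le m_x\chi_y+m_y\chi_x.
\end{equation}
\end{lemma}
\begin{proof}
By continuity we may assume $h>0$, so that all entries of $Q$ are positive. Take $k=\1_a$, and let $\hat d$ be the derivative of the whole diagonal of $Q^{-1}$. Write $Q_a$ for a column of $Q$. Since the diagonal of $Q$ is constant,
\[
(Q\circ Q)\hat d=2Q_oQ_a=\min_{c>0}\,(cQ_o^2+c^{-1}Q_a^2),
\]
with the minimum taken entrywise. By Theorem~\ref{thm:chen}, $(Q\circ Q)^{-1}$ is a Z-matrix. It maps each vector in the minimum to $c\1_o+c^{-1}\1_a\ge0$. Lemma~\ref{lem:max}(a) now gives $\hat d\ge0$. By linearity $d\ge0$ for all $k\ge0$, and \eqref{eq:first} gives the other signs and $\psi\le Gk$.

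Next, $\psi_u=\ip{M\chi+md^*}\psi=\ip\chi k-\ip{m\chi}d+\ip{d^*}{m\psi}$. The last two inner products both equal $\frac12\ip{d^*}{G_2d}$. Finally, multiply
\[
2G_{xz}G_{zy}\le\frac{m_y}{m_x}G_{xz}^2+\frac{m_x}{m_y}G_{zy}^2
\]
by $d^*_z$ and sum over $z$ to get \eqref{eq:GdG}.
\end{proof}

Part (a) of the next lemma is the analogue of Griffiths' second inequality.

\begin{lemma}\label{lem:comp}
(a) Each entry of $Q(J)$ is nondecreasing in $J\ge0$.

(b) If $\Sigma$ is positive definite, $\Sigma_{xx}\le1$, and $0\le-(\Sigma^{-1})_{xy}\le J_{xy}$ for $x\neq y$, then $\Sigma\le Q(J)$.

(c) If $K\subseteq V$ and $u\notin K$, then $m_u^V(h)\le m_u^{V\setminus K}(h+J\1_K)$.
\end{lemma}
\begin{proof}
(a) The derivative of $Q_{xo}$ with respect to $J_{ou}$ is $\chi_x\ge0$. That of $Q_{xy}=G_{xy}+m_xm_y$ is nonnegative by \eqref{eq:GdG}. Any index can serve as the root.

(b) Rescaling $\Sigma$ to have unit diagonal increases its entries and gives $Q(J')$ for some $0\le J'\le J$.

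(c) Let $M'$ and $f$ be the restrictions of $M$ and $m$ to $V\setminus K$. There we have $(M'^{-1})_{xx}\le G_{xx}$ and $0\le M'f=h+J(m\1_K)\le h+J\1_K$. Apply (b) to $[M',f]$.
\end{proof}

\subsection{Saturation of the score}
We now bound the second derivative of the score by the first. The bound is relative, so it remains useful when $\psi_u$ is exponentially small.

\begin{lemma}\label{lem:key}
Let $\lambda,H>0$ satisfy $\ip k{Gk}\le\lambda^2$ and $\ip km\le H$. The second derivative of $m_u$ in direction $k$ satisfies
\[
0\ \le\ -\ddot m_u\ \le\ \Big(72\lambda+8\lambda\log^+\frac H{4\lambda}\Big)\psi_u.
\]
\end{lemma}
\begin{proof}
By continuity, assume that $k\ne0$ and that $h$ and the off-diagonal entries of $J$ are positive. Then $m,\psi>0$. Rescale $k$ so that $\lambda=1/4$, and increase $H$ if necessary so that $H\ge1$. We must prove $0\le-\ddot m_u\le(18+2\log H)\psi_u$.

\medskip\noindent\emph{Step 1: reduction to two integrals.}
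Put $\alpha=Gk$. Differentiating again gives
\[
M\ddot m+m\ddot D=-2d\psi,\qquad
(G_2\ddot D)_x=2m_x\ddot m_x+2\psi_x^2+2\big(G\diag(d)G\diag(d)G\big)_{xx}.
\]
We substitute these in $\ddot m_u=\ip{M\chi+md^*}{\ddot m}$ and use $m\chi=\frac12G_2d^*$. This yields
\[
-\ddot m_u=2\ip\chi{d\psi}+\ip{d^*}{\psi^2}+\sum_{x,y}(G\diag(d^*)G)_{xy}\,d_xG_{xy}d_y\ \ge0.
\]
By \eqref{eq:GdG} and $G(md)=\alpha-\psi$, the last sum is at most $2\ip\chi{d(\alpha-\psi)}$. Define two functions and two measures on $V$ by
\[
w=\frac\psi m,\qquad \xi=\frac\alpha m,\qquad
\mu(x)=\frac{\chi_xm_xd_x}{\psi_u},\qquad\nu(x)=\frac{\psi_xm_xd^*_x}{\psi_u}.
\]
Then $w\le\xi$, and
\begin{equation}\label{eq:two}
-\ddot m_u/\psi_u\le2\int\xi\,d\mu+\int w\,d\nu.
\end{equation}

\medskip\noindent\emph{Step 2: large values of $\xi$.}
Let $r=G_2(k/m)$. By \eqref{eq:first}, $\ip{d^*}r=2\ip\chi k=2\psi_u$. We claim that
\begin{equation}\label{eq:dom}
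m\psi\le cr\text{ on }X\quad\Longrightarrow\quad\mu(X)\le2c\ \text{ and }\ \nu(X)\le2c.
\end{equation}
For $\nu$ this is immediate. For $\mu$, note that $G_2(d\1_X)\le2m\psi\le2cr$ on $X$. By Theorem~\ref{thm:chen} and Lemma~\ref{lem:max}(b), $G_2(d\1_X)\le2cr$ everywhere. Hence $\psi_u\mu(X)=\frac12\ip{d^*}{G_2(d\1_X)}\le2c\psi_u$.

By Cauchy--Schwarz, $(Gk')^2\le\ip{k'}m\,r$ whenever $0\le k'\le k$. Fix $s>0$ and take $k'=k\1_{\{\xi>s/2\}}$. Then $\ip{k'}m\le2\ip k\alpha/s\le1/(8s)$. The inequality $G(k-k')\le sm/2$ holds on the support of $k-k'$, hence everywhere by Lemma~\ref{lem:max}(b). On $\{\xi>s\}$ we therefore have $Gk'\ge\alpha/2$, and so $m\psi\le\alpha^2/s\le r/(2s^2)$. By \eqref{eq:dom},
\begin{equation}\label{eq:tail}
\mu(\xi>s)\le s^{-2},\qquad\nu(\xi>s)\le s^{-2}.
\end{equation}
On $\{\xi>s,\ w\le s^2/H\}$ we have $m\psi\le\alpha^2/H\le r$. Thus
\begin{equation}\label{eq:mixed}
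\mu(\xi>s,\ w\le s^2/H)\le2.
\end{equation}

\medskip\noindent\emph{Step 3: level sets of $w$ under $\nu$.}
Define the linear map $\mathcal Lf=2mf+G_2(Mf/m)$. By \eqref{eq:first},
\[
\ip{d^*}{\mathcal Lf}=2f_u,\qquad\mathcal L\psi=r\ge0,\qquad\mathcal Lm\ge2m^2.
\]
We check that $\mathcal L$ is a Z-matrix. For $y\ne x$ its $(x,y)$ entry is $(M(G_x^2/m))_y$, where $G_x$ is a column of $G$. For $c=G_{xy}/m_y$ we have $2cG_x-c^2m\le G_x^2/m$, with equality at $y$. By Lemma~\ref{lem:max}(a), the entry is at most $-c^2h_y\le0$.

Take $f=\min(\psi,sm)$. Lemma~\ref{lem:max}(a) gives $\mathcal Lf\ge2sm^2\1_{\{w>s\}}$. Pairing with $d^*$ and using $f_u\le\psi_u$, we get
\begin{equation}\label{eq:level}
\int_{\{w>s\}}\frac{d\nu}w\le\frac1s.
\end{equation}
Multiplying by $2s$ and integrating over $0<s<1$ gives $\int_{\{w\le1\}}w\,d\nu\le2$. By \eqref{eq:tail}, also $\int_{\{w>1\}}w\,d\nu\le2$. Hence $\int w\,d\nu\le4$.

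\medskip\noindent\emph{Step 4: level sets of $w$ under $\mu$.}
Let $0<z\le1$ and $f=(\psi-zm)_+$. By Lemma~\ref{lem:max}(a), $Mf\le(k-md)\1_{\{w>z\}}$. Pair this with $\chi$, and use $\ip\chi{Mf}=f_u-\ip{d^*}{mf}$ and $f_u\ge0$. We obtain
\[
\mu(w>z)\le1+\int\Big(1-\frac zw\Big)_+d\nu
\le1+\nu(w>1)+\int_z^1\int_{\{w>s\}}\frac{d\nu}w\,ds\le2+\log\frac1z,
\]
by \eqref{eq:tail} and \eqref{eq:level}. Together with \eqref{eq:mixed}, this gives $\mu(\xi>s)\le4+\log(H/s^2)$ for $s\le1$. Therefore
\[
\int\xi\,d\mu\le\int_0^1\Big(4+\log\frac H{s^2}\Big)ds+\int_1^\infty\frac{ds}{s^2}=7+\log H.
\]
Substituting in \eqref{eq:two} completes the proof.
\end{proof}

\subsection{A lower bound for every network}
It is convenient to use random seeds. Fix a network on $V$ and $\beta>0$. Let $U^V(h)$ be the probability that $u$ is infected when each node $x$ is a seed with probability $1-e^{-\beta h_x}$, independently. Let $U^V_a(h)$ be the same probability when $a$ is always a seed.

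\begin{lemma}\label{lem:explore}
Let $\Lambda>0$. Suppose that for all $h\ge0$ and $a\in V$,
\begin{equation}\label{eq:pay}
\Lambda U_a^V(h)\ge m_u^V(h)+\chi_a/\beta.
\end{equation}
Then $\Lambda U^V(h)\ge m_u^V(h)$ for all $h\ge0$.
\end{lemma}
\begin{proof}
We have $\partial U/\partial h_a=\beta(U_a-U)$, and $\partial m_u/\partial h_a=\chi_a$ by Lemma~\ref{lem:first}. The function $\Delta(s)=\Lambda U(sh)-m_u(sh)$ therefore satisfies $\Delta'\ge-\beta\|h\|_1\Delta$ and $\Delta(0)=0$. Hence $\Delta(1)\ge0$.
\end{proof}

\begin{thm}\label{thm:univ}
Let $J\ge0$ and $\cP_{xy}\ge1-e^{-72J_{xy}}$ for all $x,y$. For every seed set $S_0$ and every $u\notin S_0$,
\[
\prob(u\text{ is infected})\ \ge\ m_u^{V\setminus S_0}(J\1_{S_0}).
\]
In particular $\tau_\cP\ge Q(J)$. Consequently,
\[
\tau_\cP(u,v)\ \ge\ (\diag(D)-J)^{-1}_{uv}
\]
for every $D$ such that this inverse is positive definite with diagonal entries at most $1$.
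\end{thm}
\begin{proof}
We may assume $\cP_{xy}=1-e^{-72J_{xy}}$. Take $\beta=72$. We prove $U^V\ge m^V_u$ by induction on $|V|$, by checking \eqref{eq:pay} with $\Lambda=1$.

Let $\Phi(s)=m_u^V(h+s\1_a)$. Since $G_{aa}\le1$ and $m_a\le1$ at every field, Lemma~\ref{lem:key} gives $\Phi''\ge-72\Phi'$. Hence $\Phi'(s)\ge e^{-72s}\chi_a$, and
\[
\sup_s\Phi(s)\ge m_u^V(h)+\chi_a/72.
\]
If $a=u$, then $U_a=1\ge\sup\Phi$. This also covers $|V|=1$. If $a\ne u$, the edges at $a$ act as further random seeds in $V\setminus\{a\}$. By induction and Lemma~\ref{lem:comp}(c),
\[
U_a^V(h)=U^{V\setminus\{a\}}(h+J\1_a)\ge m_u^{V\setminus\{a\}}(h+J\1_a)\ge\sup_s\Phi(s).
\]
This completes the induction. The edges at $S_0$ act on $V\setminus S_0$ as random seeds with $h=J\1_{S_0}$, which gives the first claim. The second is the case of one seed, and the third follows from Lemma~\ref{lem:comp}(b).
\end{proof}

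\begin{cor}\label{cor:nb}
If all $\cP_{xy}<1$ and $L<\infty$, then for all $u,v$,
\[
\tau_\cP(u,v)\le W_{uv}\le L\,\tau_{73L\cP}(u,v).
\]
Hence $\sigma_\cP(\{s\})\le\sigma^+_\cP(\{s\})\le L\,\sigma_{73L\cP}(\{s\})$.
\end{cor}
\begin{proof}
The matrix $W/L$ has diagonal at most $1$, and its inverse is the Stieltjes matrix $LB(\cP)$. Apply Theorem~\ref{thm:univ} with $J_{xy}=L\cP_{xy}/(1-\cP_{xy}^2)$. For each edge, either $73L\cP_{xy}\ge1$ or $72J_{xy}\le73L\cP_{xy}$.
\end{proof}

\subsection{Algorithm for the lower bound}
Contract the edges of probability $1$, and discard the nodes that cannot be reached from $S_0$. Set $J=-\frac1{72}\log(1-\cP)$ entrywise, and let $h=J\1_{S_0}$ on $V\setminus S_0$. For $f>0$ with $f=1$ on $S_0$, let $R_x(f)$ be the effective resistance from $x$ to $S_0$ when the edge $yz$ has conductance $J_{yz}f_yf_z$. Call $f$ a \emph{certificate} if
\[
f_x^2\,(1+R_x(f))\le1\quad\text{for all }x.
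\]

\medskip\noindent\textbf{Algorithm (spherical lower bound).}
\begin{enumerate}
\item On $V\setminus S_0$, set $f=(cI-J)^{-1}h$, with $c$ large enough that $f$ is a certificate.
\item Repeat as often as desired: replace every $f_x$ by $(1+R_x(f))^{-1/2}$.
\item Output $\sum_{x\in V}f_x$.
\end{enumerate}

\begin{lemma}
Every certificate satisfies $f_x\le m_x\le\prob(x\text{ is infected})$ for $x\notin S_0$. The iterates are certificates and increase to $m$.
\end{lemma}
\begin{proof}
On $V\setminus S_0$ let $M'=\diag((Jf+h)/f)-J$. Then $M'f=h$, and $\diag(f)M'\diag(f)$ is the Laplacian grounded at $S_0$. Hence $(M'^{-1})_{xx}=f_x^2R_x(f)$. So $f$ is a certificate exactly when $[M',f]$ has diagonal at most $1$. This holds in step 1 for large $c$, and Lemma~\ref{lem:comp}(b) gives $f\le m$.

An update increases $f$. By Rayleigh monotonicity it decreases $R$, so the new $f$ is again a certificate. In the limit $[M',f]$ has unit diagonal, so it equals $Q$.
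\end{proof}

\noindent\textbf{Computational complexity:} An update is one matrix inversion and takes $O(|V|^3)$ operations. The output is a valid bound whenever the iteration is stopped. We do not claim a rate for this iteration. The limit $m$ can also be computed to any given additive accuracy in polynomial time by determinant maximization \cite{VBW}.

\subsection{A sharp converse}
We now replace the constant $73$ by $1+\eps$ when closed walks have small weight.

\begin{definition}
Let $A\ge1$ and $0<\kappa<1$. A network is $(A,\kappa)$-\emph{tame} if for all $x,y$ and $j\ge0$,
\[
\cP_{xy}\le\kappa,\qquad\sum_z\cP_{xz}\le A,\qquad\sum_\gamma\cP(\gamma)^2\le A\kappa^j,
\]
where $\gamma$ ranges over the nonbacktracking walks of length $j$ from $x$.
\end{definition}

For example, networks with degrees at most $\Delta$ and probabilities at most $p<1/\sqrt{\Delta-1}$ are tame, with constants depending only on $\Delta$ and $p$. The definition does not require bounded degrees.

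\begin{thm}\label{thm:sharp}
For all $\eps>0$, $A\ge1$ and $0<\kappa<1$ there is $\eta>0$ with the following property. In every $(A,\kappa)$-tame network with $L\le1+\eta$, for all $u,v$,
\[
\tau_\cP(u,v)\ \le\ W_{uv}\ \le\ (1+\eps)\,\tau_{(1+\eps)\cP}(u,v).
\]
More generally, let $b\ge0$ satisfy $Wb\le\eta$, and let each $x$ be a seed with probability $1-e^{-b_x}$, independently. Then in $(1+\eps)\cP$ each node $u$ is infected with probability at least $(Wb)_u/(1+\eps)$.
\end{thm}

The idea is to credit a newly infected node with a field spread far from it along nonbacktracking walks. Such a field has small energy $\ip k{Gk}$, so by Lemma~\ref{lem:key} the score responds to it almost linearly.

Fix an integer $\ell\ge1$. Call an edge \emph{heavy} if $\cP_{xy}\ge\kappa^\ell$, and \emph{light} otherwise. We assume $\eta<\kappa^{\ell(2\ell+1)}$. Then no cycle of heavy edges has length at most $2\ell+1$, so balls of radius at most $\ell$ in the heavy subgraph are trees. In a rooted tree $T$, we write $|y|$ for the depth of $y$ and $T_y$ for the subtree rooted at $y$. Constants $C_i$ depend only on $A$ and $\kappa$.

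\begin{lemma}\label{lem:energy}
Let $T$ be the heavy ball of radius $r\le\ell$ about a node $c$. Let $g_y$ be the weight of the path in $T$ from $c$ to $y$, with $g=0$ outside $T$. Let $J^\circ_{xy}=\cP_{xy}/(1-\cP_{xy}^2)$, except that $J^\circ=0$ on the edges of $T$. Then $\ip{J^\circ g}{WJ^\circ g}\le C_1\kappa^r$.
\end{lemma}
\begin{proof}
Let $N$ be the restriction of $B(\cP)+J^\circ$ to the nodes of $T$. It is the matrix $B$ of the tree $T$, plus a diagonal matrix with entries $e_z=\sum_yJ^\circ_{zy}\cP_{zy}$. We have $e_z\le A/(1-\kappa^2)$ always, and $e_z\le A\kappa^\ell/(1-\kappa^2)$ if $|z|<r$. By tameness,
\[
E_y:=\sum_{z\in T_y}e_z(g_z/g_y)^2\le C_0\kappa^{r-|y|}.
\]
Let $p_y$ be the probability of the edge from $y$ to its parent $y'$, with $p_c=0$. Let $N_y$ be the restriction of $N$ to $T_y$, and put $\rho_y=(N_y^{-1})_{yy}$. By Lemma~\ref{lem:ihara} applied to $T_y$, the quadratic form of $N_y$ at $g/g_y$ equals $(1-p_y^2)^{-1}+E_y$. Since $1/\rho_y$ is the minimum of this form over vectors equal to $1$ at $y$, we get $\rho_y\ge(1-p_y^2)/(1+E_y)$.

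Let $f=N^{-1}\1_c$, extended by zero. Then $f_c=\rho_c$ and $f_y=f_{y'}\rho_y\,p_y/(1-p_y^2)$. Multiplying along paths gives $f\ge e^{-C_0/(1-\kappa)}g$. Finally $J^\circ f=\1_c-B(\cP)f$, so
\[
\ip{J^\circ f}{WJ^\circ f}=W_{cc}-f_c-\ip f{J^\circ f}\le\eta+E_c\le(1+C_0)\kappa^r.
\]
The lemma follows because $W\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
It suffices to prove the last statement, since $b=s\1_v$ with small $s$ then gives the first. We choose a small $\delta$, then a large $\ell$, then a small $\eta$, all depending only on $\eps,A,\kappa$. Put
\[
\Lambda=1+1/\delta,\qquad\beta=\delta(1+\delta),\qquad\text{so that}\quad\beta\Lambda=(1+\delta)^2.
\]

\medskip\noindent\emph{Step 1: the score.}
Let $F=\Lambda Wb$ and $\omega_x=W_{xx}+F_x^2$. Then $1\le\omega_x\le\bar\omega:=1+\eta+\Lambda^2\eta^2$. We take $\eta$ so small that $\bar\omega^{\ell+1}\le1+\delta\le2$. Define
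\[
J_{xy}=\sqrt{\omega_x\omega_y}\,\frac{\cP_{xy}}{1-\cP_{xy}^2},\qquad h^*=\Lambda\sqrt\omega\,b.
\]
Define $t_{xy}\in[0,1)$ by $t_{xy}/(1-t_{xy}^2)=J_{xy}$. Then $\cP_{xy}\le t_{xy}\le\bar\omega\cP_{xy}$.

By \eqref{eq:border}, rescaling $[B(\cP),F]$ to unit diagonal gives the matrix $Q$ for $J$ and $h^*$. Hence
\begin{equation}\label{eq:start}
m_u^V(h^*)=\Lambda(Wb)_u/\sqrt{\omega_u}.
\end{equation}
Now take any $V'\subseteq V$ and any field on $V'$, and extend the corresponding matrix $G$ by an identity block. By Lemma~\ref{lem:comp}(b) it is bounded by this $Q$. Thus, for every subset and every field,
\begin{equation}\label{eq:GW}
G_{xy}\le W_{xy}+\Lambda^2\eta^2.
\end{equation}

\medskip\noindent\emph{Step 2: the network.}
We use sprinkling. A heavy edge gets a \emph{main} copy, open with probability $(1+\delta)^2t_{xy}$, and a \emph{spare} copy, open with probability $1-e^{-2\beta J_{xy}}$. A light edge gets only a spare copy, open with probability $1-e^{-\Lambda\beta J_{xy}}$. All copies are independent. For small $\delta$ and large $\ell$ these are valid probabilities, and each edge has an open copy with probability at most $(1+\eps)\cP_{xy}$. So it suffices to work in this network.

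We prove by induction on $|V'|$ that $\Lambda U^{V'}\ge m_u^{V'}$ for every $V'\subseteq V$ containing $u$. Fix $V'$, a field $h$ on it, and $a\in V'$. We must check \eqref{eq:pay}.

\medskip\noindent\emph{Step 3: spreading the field.}
Let $T$ be the ball of radius $\ell$ about $a$ in the heavy subgraph on $V'$. Let $J^T$ be $J$ restricted to $V'$, with the edges of $T$ deleted. Write $t(c,y)$ for the product of $t$ along the path in $T$ from $c$ to $y$. For $c\in T$ define
\[
k^c=\delta^{-1}(1+\delta)^{-|c|}\sum_{y\in T_c}t(c,y)\,J^T\1_y.
\]
These fields satisfy
\begin{equation}\label{eq:rec}
k^y=\delta^{-1}(1+\delta)^{-|y|}J^T\1_y+\sum_{c\text{ child of }y}(1+\delta)\,t_{yc}\,k^c.
\end{equation}

Put $g_y=t(a,y)$, with $g=0$ outside $T$. Comparing with a single edge in Lemma~\ref{lem:comp}(a) gives $Q_{xy}\ge t_{xy}$. By \eqref{eq:basic}, $D_x\ge1+\sum_{y\in V'}J_{xy}t_{xy}$. Lemma~\ref{lem:ihara}, applied to $T$ with weights $t$, now gives $Mg\ge\1_a-\delta k^a$. Pair this with $\chi\ge0$ and use $M\chi\le\1_u$ to get
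\begin{equation}\label{eq:push}
\delta\ip\chi{k^a}\ge\chi_a-g_u.
\end{equation}

The sum in the definition of $k^c$ is at most twice the vector of Lemma~\ref{lem:energy}, taken with centre $c$ and radius $\ell-|c|$. Also $\ip{k^c}m\le\|k^c\|_1\le\delta^{-1}C_2^\ell$. By \eqref{eq:GW}, at every field,
\[
\ip{k^c}{Gk^c}\le4C_1\delta^{-2}\max\big(\kappa,(1+\delta)^{-2}\big)^\ell+\Lambda^2\eta^2\delta^{-2}C_2^{2\ell}.
\]
For small $\eta$ the second term is at most the first. So Lemma~\ref{lem:key} applies with $\lambda$ exponentially small in $\ell$ and $\log^+(H/4\lambda)=O(\ell)$. For large $\ell$, its constant is at most $\log(1+\delta)$. Consequently, for every field $h'$, the function $\Phi(s)=m_u^{V'}(h'+sk^c)$ is concave and satisfies
\begin{equation}\label{eq:linear}
\Phi(1)-\Phi(0)\ge\Phi'(0)/(1+\delta).
\end{equation}

\medskip\noindent\emph{Step 4: revealing the tree.}
Reveal the main copies in $T$ one at a time, moving outward from $a$ along open copies. Let $K$ be the set of nodes reached. We maintain a field, initially $h+k^a$. When a node $y$ is reached, we expand $k^y$ by \eqref{eq:rec}. When the copy joining $y$ to a child $c$ is revealed, the term $(1+\delta)t_{yc}k^c$ is replaced by $k^c$ if the copy is open, and is deleted otherwise.

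Let $h'$ be the rest of the field at such a step. By \eqref{eq:linear} and concavity, the expected new score is
\[
\Phi(0)+(1+\delta)^2t_{yc}\big(\Phi(1)-\Phi(0)\big)\ \ge\ \Phi(0)+(1+\delta)t_{yc}\Phi'(0)\ \ge\ \Phi\big((1+\delta)t_{yc}\big).
\]
The right side is the old score, so the score is a submartingale. The final field is $h+\hat k$, where $\hat k=\delta^{-1}\sum_{y\in K}(1+\delta)^{-|y|}J^T\1_y$. By \eqref{eq:linear} and \eqref{eq:push},
\begin{equation}\label{eq:sub}
\mathbb E\,m_u^{V'}(h+\hat k)\ \ge\ m_u^{V'}(h+k^a)\ \ge\ m_u^{V'}(h)+(\chi_a-g_u)/\beta.
\end{equation}

No spare copy and no edge inside $V'\setminus K$ has been revealed. The spare copies at $K$ act as random seeds in $V'\setminus K$. They add $\Lambda J_{xy}$ to the field for each light edge, and $2J_{xy}$ for each heavy edge. A heavy edge contributes to $\hat k$ only from depth $\ell$, and we may assume $\delta^{-1}(1+\delta)^{-\ell}\le1$. So the added field is at least $\hat k+J\1_K$ on $V'\setminus K$.

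Let $a$ be a seed. If $u\notin K$, the induction hypothesis and Lemma~\ref{lem:comp} give
\[
\Lambda\,\prob(u\text{ is infected}\mid K)\ \ge\ m_u^{V'\setminus K}(h+\hat k+J\1_K)\ \ge\ m_u^{V'}(h+\hat k).
\]
If $u\in K$, the left side is $\Lambda\ge m_u^{V'}(h+\hat k)+1/\delta$. This is the only case when $|V'|=1$. Since $\prob(u\in K)\ge g_u$ and $1/\delta\ge1/\beta$, averaging and using \eqref{eq:sub} gives \eqref{eq:pay}. Lemma~\ref{lem:explore} completes the induction.

\medskip\noindent\emph{Step 5: conclusion.}
By \eqref{eq:start}, $U^V(h^*)\ge(Wb)_u/(1+\delta)$. The seeding rates here are $\beta h^*\le(1+\delta)^3b$. With rates $sb$, the infection probability is $\mathbb E[1-e^{-s\ip b{\1_{\mathcal C}}}]$, where $\mathcal C$ is the open cluster of $u$. This is concave in $s$ and vanishes at $0$. With rates $b$, the probability is therefore at least $(Wb)_u/(1+\delta)^4\ge(Wb)_u/(1+\eps)$.
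\end{proof}

\section{Examples}
The sum $W$ diverges above the nonbacktracking threshold. Theorem~\ref{thm:sharp} still detects large outbreaks, because it can be applied at or just below that threshold.

\medskip\noindent\textbf{Complete graphs.}
Let all probabilities on $n$ nodes equal $p<1/(n-2)$. For $n\ge4$ the network is $(\frac32,\frac12)$-tame. Lemma~\ref{lem:ihara} gives
\[
\sum_vW_{sv}=\frac{1+p}{1-(n-2)p},\qquad L\le1+\frac1n\sum_vW_{sv}.
\]
For large $n$, choose $p$ so that the sum equals $\eta n$. Then $\sigma_{(1+\eps)\cP}(\{s\})\ge\eta n/(1+\eps)$. So the lower bound is linear in $n$ throughout the supercritical phase, where every acyclic bound is $O(1)$.

\medskip\noindent\textbf{Regular graphs.}
The nonbacktracking prediction \cite{KNZ,HP} for the percolation threshold of a $d$-regular graph is $1/(d-1)$. It is asymptotically correct whenever the nonbacktracking random walk rarely returns.

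\begin{cor}
For every $\eps>0$ there is $\eta'>0$ with the following property. Consider any infinite connected $d$-regular graph with $d\ge3$. Suppose that from every node, the expected number of returns of the nonbacktracking random walk is at most $\eta'$. Then
\[
\frac1{d-1}\le p_c\le\frac{1+\eps}{d-1}.
\]
\end{cor}
\begin{proof}
The left inequality follows by counting paths. Let $V$ be a ball about a node $u$, and give its edges probability $1/(d-1)$. This network is $(\frac32,\frac12)$-tame, and $L\le1+\frac32\eta'$. Take $\eta'=\frac23\eta$, with $\eta$ from Theorem~\ref{thm:sharp}.

Let $b=\eta B(\cP)\1_V$, so that $Wb=\eta\1_V$. Then $b_x=\eta(1-\deg_V(x)/d)$, which is nonnegative and vanishes away from the boundary of $V$. So at $p=(1+\eps)/(d-1)$, the node $u$ is joined to the boundary with probability at least $\eta/(1+\eps)$. Let the radius tend to infinity.
\end{proof}

Here $\eta'$ does not depend on $d$, and the graph may be amenable and have no symmetry. The corollary contains the known first-order asymptotics for uniformly nonamenable regular graphs of large girth \cite{BNP}, for lattices of high dimension \cite{Kesten}, and for spread-out lattices in dimension at least three \cite{Penrose}.

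\section{Conclusion}
We proved a lower bound on infection probabilities that holds in every undirected network and is computed by a convex program. It shows that the nonbacktracking upper bound can fail, beyond constant factors in its value and in the probabilities, only when closed walks have large weight. In tame networks both factors tend to $1$ as that weight vanishes.

The constant $72$ has not been optimized, and the dependence of $\eta$ on $\eps$ in our proof is poor. We do not know whether tameness can be dropped from Theorem~\ref{thm:sharp}. The argument uses the symmetry of $\cP$ throughout, and the directed case remains open.

\end{document}
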